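\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\win}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal Sequential Outlier Hypothesis Testing\\ for Sources with Unknown Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential identification of the outliers among $M$ independent finite-alphabet sequences is considered when neither the sources nor the length of their memory is known. For memoryless sources, the test of Li, Nitinawarat and Veeravalli identifies the outliers with error probability $O(1/T)$ from $O(\log T)$ observations on average. It is shown that no test retains this guarantee over Markov sources of unknown order, for any $M$, even if the constants may depend on the sources. An unimprovable error exponent per observation is then determined. One two-stage test attains an exponent $R$ of R\'enyi type for all ergodic sources with submultiplicative word probabilities, including all irreducible finite-state hidden Markov sources. Conversely, a consistent test that beats $R$ by some factor at one quasi-Bernoulli configuration loses essentially that factor at a Markov configuration, with no side constraint imposed on the test. This holds for an unknown positive number of identical outliers and for a known number of pairwise distinct outliers. Three further results are proved for one outlier. A test attaining $R$ at all quasi-Bernoulli configurations has asymptotically the same mean length at all of them. No fixed sample size test secures, over all Markov sources, a positive fraction of the fixed sample size exponent for known sources, whereas $R$ is at least that exponent. When the Markov order is known to be at most $k$, the best guarantee of the original form approaches the one for a known typical source only if $M$ is exponentially large in $k$, with a sharp threshold.
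\end{abstract}

\section{Introduction}

This paper concerns the following identification problem. Observations arrive in parallel from $M$ independent sources. More than half of them share a typical law $\pi$, and the others are outliers. None of the laws is known. The observer must decide when to stop and which sources to name, and wants the error probability to fall as fast as possible with the mean number of observations. We study this problem when the sources have memory whose length and structure are also unknown.

Li, Nitinawarat and Veeravalli treated memoryless sources, first with a fixed sample size \cite{lnv-fixed} and then sequentially \cite{lnv-seq}. Their sequential generalized likelihood (GL) test with threshold $T$ has error probability at most $C/T$, where $C$ may depend on the laws, and mean length $O(\log T)$ when an outlier is present. Their central conclusion is that, as $M$ grows, this guarantee approaches the one available when $\pi$ is known. They did not determine what is optimal when $\pi$ is unknown. For memoryless sources and one outlier, Diao and Zhou \cite{diao-zhou} obtained matching converses under either of two constraints imposed uniformly over all laws. A bound on the error probability leads to a generalized Jensen--Shannon exponent. A bound on the mean length leads to a R\'enyi exponent, which they also extended to a known number of identical outliers. Neither exponent is always the larger one.

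Unknown memory separates the two. We show that the guarantee of \cite{lnv-seq} cannot be met over Markov sources of unknown order (Theorem~\ref{th:collapse}). An exponent $R$ of R\'enyi type, in contrast, is attained by one test for all ergodic sources with submultiplicative word probabilities (Theorem~\ref{th:ach}). Our main result, Theorem~\ref{th:conv}, is that $R$ cannot be improved even when, as in \cite{lnv-seq}, the test is subject to no uniform constraint. For every quasi-Bernoulli configuration $\theta$ and every $\epsilon>0$, there is a Markov configuration $\theta'$ such that the exponent per observation $\alpha$ of any test consistent at both satisfies
\[
\frac{\alpha(\theta)}{R(\theta)}\cdot\frac{\alpha(\theta')}{R(\theta')}\ \le\ 1+\epsilon .
\]
Here the outliers are either identical and of unknown positive number, or pairwise distinct at $\theta$ and of known number. For one outlier, we also show that an asymptotically constant mean length is a \emph{consequence} of attaining $R$ throughout the quasi-Bernoulli class, and that sequential sampling is indispensable. Finally, if the order is known to be at most $k$, the conclusion of \cite{lnv-seq} for large $M$ has a sharp threshold at $\log M=kD(\mu\|\pi)$, where $\mu$ is the outlier law. The alphabet is finite throughout, and the asymptotic statements are pointwise in the sources.

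Universal tests for sources with memory go back to Ziv \cite{ziv} and Gutman \cite{gutman}, and Wyner and Ziv \cite{wyner-ziv} studied how much training data a finite-memory classifier needs. Karthik and Sundaresan \cite{karthik} found the optimal rate for identifying one odd first-order Markov chain, with adaptive sampling and a uniform error constraint; see also \cite{sethi} for one-sided tests. For general ergodic sources, the distributional distance \cite{gray} gives consistent clustering without rates \cite{khaleghi}, and processes that imitate others for long stretches underlie the impossibility results of \cite{morvai-weiss,ryabko}. Error exponents for known sources under a submultiplicativity assumption appear in \cite{bjpp}. Our test combines known ideas: the distributional distance, stopping when empirical laws agree \cite{hsu,diao-zhou}, and a long second stage that is rarely used \cite{lalitha,li-wang}. The main new tool is a quantitative form of imitation (Lemma~\ref{lem:imit}). It provides a Markov chain that behaves like one given source, yet imitates several others at prescribed exponential prices. With suitable prices, the change-of-measure bounds between two configurations become tight in both directions at once.

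Section~\ref{sec:prelim} introduces the classes of sources and the information rates. Sections~\ref{sec:iden} and \ref{sec:dist} treat identical and distinct outliers, and Section~\ref{sec:one} gives the further results for one outlier. The proofs are in the appendices.

\section{PRELIMINARIES}\label{sec:prelim}

Observations lie in a finite alphabet $\cY$ with $|\cY|\ge2$, and logarithms are natural. A \emph{source} is the law $P$ of a stationary $\cY$-valued process. We write $P(w)$ for the probability of a word $w$, and $P|_L$ for the restriction of $P$ to $\cY^L$. The notation $F\lesssim G$ means $F\le cG$ with $c$ independent of the words involved and of their lengths, and $F\asymp G$ means $F\lesssim G\lesssim F$. We use four classes of sources.
\begin{itemize}
\item $\cE$ consists of the ergodic sources.
\item $\cU$ consists of the $P\in\cE$ for which there is $C\ge1$ with $P(uv)\le CP(u)P(v)$ for all words $u,v$.
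\item $\cQ$, the \emph{quasi-Bernoulli} class, consists of the sources that give every letter positive probability and satisfy $C^{-1}P(u)P(v)\le P(uv)\le CP(u)P(v)$ for some $C$.
\item $\cM_k$ consists of the Markov sources of order at most $k$ with positive transition probabilities, and $\cM\triangleq\bigcup_{k\ge0}\cM_k$.
\end{itemize}
No test is told $C$. We have $\cM\subset\cQ\subset\cU\subset\cE$. (Under $P\in\cQ$, cylinder events $A,B$ on disjoint time intervals satisfy $P(A\cap B)\ge C^{-2}P(A)P(B)$, which forces ergodicity.) A hidden Markov source with a finite irreducible state chain lies in $\cU$, with $1/C$ the smallest stationary state probability. It lies in $\cQ$ if its transition matrix is positive and every letter can occur.

For a source $Q$ and $P\in\cQ$, the \emph{relative entropy rate} is $D(Q\|P)\triangleq\lim_n\frac1nD(Q|_n\,\|\,P|_n)<\infty$. For $P_1,\dots,P_b\in\cU$, define
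\begin{equation}\label{eq:rho}
\rho(P_1,\dots,P_b)\ \triangleq\ -\lim_{n\to\infty}\frac bn\log A_n,
\qquad A_n\triangleq\sum_{w\in\cY^n}\prod_{j=1}^bP_j(w)^{1/b}.
\end{equation}
We write $P^{\times a}$ for a list of $a$ copies of $P$. Thus $\rho(\mu,\pi)$ is twice the Bhattacharyya distance rate, and $\rho(\mu,\pi^{\times m})$ is the R\'enyi divergence rate of order $m/(m+1)$ of $\pi$ from $\mu$. For Markov sources it is computed from a Perron eigenvalue \cite{rached}.

\begin{proposition}\label{prop:rho}
For $P_1,\dots,P_b\in\cU$, the limit in (\ref{eq:rho}) exists in $[0,\infty]$, and it is positive unless all the $P_j$ coincide. If all the $P_j$ lie in $\cQ$, then
\begin{equation}\label{eq:var}
\rho(P_1,\dots,P_b)=\min_Q\sum_{j=1}^bD(Q\|P_j),
\end{equation}
where $Q$ ranges over all sources and the minimum is attained in $\cQ$. The infimum over $\cM$, with any finite set of sources removed, has the same value.
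\end{proposition}

For $y\in\cY^n$, let $\gamma_n(w)$ be the number of occurrences of $w$ in $y$, divided by $n$. We compare such frequencies with each other, and with sources, through the distributional distance
\[
d(\gamma,\gamma')\triangleq\sum_{|w|\ge1}(2|\cY|)^{-|w|}\,|\gamma(w)-\gamma'(w)| .
\]

\section{MODEL WITH IDENTICAL OUTLIERS}\label{sec:iden}

Fix $M\ge3$ and $1\le K<M/2$, and let $\cS$ be the family of sets $S\subset\{1,\dots,M\}$ with $1\le|S|\le K$. A \emph{configuration} $\theta=(S;P_1,\dots,P_M)$ consists of an outlier set $S\in\cS$ and the laws of $M$ independent sequences, where $P_j=\mu$ for $j\in S$, $P_j=\pi$ for $j\notin S$, and $\mu\ne\pi$. We say that $\theta$ is in a class of sources if all its laws are. Hypothesis $S$ asserts that the law is constant on each block of the partition $\Pi_S\triangleq\{S,S^c\}$. The null hypothesis of no outlier is discussed in Remark~\ref{rem:null}.

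A test observes one symbol of every sequence per unit time. It consists of a stopping time $N\ge1$ and a decision $\delta$; failure to stop counts as an error. For a sequence of tests $(N_n,\delta_n)$, put
\[
e_n(\theta)\triangleq-\log\Prob_\theta\{\delta_n\ne S\},\qquad
\tau_n(\theta)\triangleq\E_\theta[N_n],\qquad
\alpha(\theta)\triangleq\liminf_{n\to\infty}\frac{e_n(\theta)}{\tau_n(\theta)} .
\]
The sequence is \emph{consistent at $\theta$} if $e_n(\theta)\to\infty$. The criterion of \cite{lnv-seq} is the same ratio with the maximal error probability over $S$ in the numerator. That ratio is no larger, so all our upper bounds apply to it too.

We begin by showing that the form of guarantee proved in \cite{lnv-seq} is unavailable.

\begin{theorem}\label{th:collapse}
Let tests $(N_T,\delta_T)$ satisfy $\Prob_\theta\{\delta_T\ne S\}\le C_\theta/T$ at every configuration $\theta$ in $\cM$, with arbitrary finite constants $C_\theta$. Then at every configuration $\theta$ in $\cM$, including every memoryless one,
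\[
\lim_{T\to\infty}\frac{\E_\theta[N_T]}{\log T}=\infty .
\]
\end{theorem}

The reason is that a sequence that has looked like an outlier for a long time may be a typical sequence in a long excursion. Independent copies of the typical source do not exclude this.

\subsection{Proposed Universal Test}

Let $\gamma_n^{(j)}$ denote the frequencies in the first $n$ symbols of sequence $j$. We measure the misfit of hypothesis $S$ by
\[
\Delta_S(n)\triangleq\max_{B\in\Pi_S}\ \max_{i,j\in B}\ d\big(\gamma^{(i)}_n,\gamma^{(j)}_n\big).
\]
For $n\ge3$, let $\epsilon_n\triangleq1/\log n$ and $n'\triangleq\lceil n\log n\rceil$. The test is
\begin{equation}\label{eq:test}
(N_n^*,\delta_n^*)=
\begin{cases}
(n,\,S), & \text{if $S$ is the only member of $\cS$ with }\Delta_S(n)\le\epsilon_n;\\[2pt]
\big(n',\,\arg\min_{S\in\cS}\Delta_S(n')\big), & \text{if there is no such unique member},
\end{cases}
\end{equation}
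with ties broken arbitrarily. It fits no model and estimates no order.

\subsection{Performance of Proposed Test}

For a configuration $\theta$ in $\cU$ with outlier set $S$, define
\begin{equation}\label{eq:R}
R(\theta)\triangleq\min_{S'\in\cS,\ S'\ne S}\ \sum_{B\in\Pi_{S'}}\rho(P_j:j\in B).
\end{equation}
By (\ref{eq:var}), for memoryless sources with full support this is the coefficient $\overline\alpha_S$ of \cite{lnv-seq} with each expression $\min_Q\sum_jD(P_j\|Q)$ replaced by $\min_Q\sum_jD(Q\|P_j)$.

\begin{theorem}\label{th:ach}
The test (\ref{eq:test}) is consistent at every configuration in $\cE$. At every configuration $\theta$ in $\cU$, it satisfies
\[
\tau_n(\theta)=n(1+o(1))\qquad\text{and}\qquad\alpha(\theta)\ge R(\theta)>0 .
\]
\end{theorem}

In particular, the maximal error probability over $S\in\cS$ decays exponentially in the mean length. In the next theorem, a competing test may let both its mean length and its error probability depend on the configuration in any way.

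\begin{theorem}\label{th:conv}
For every configuration $\theta$ in $\cQ$ and every $\epsilon>0$, there is a configuration $\theta'$ in $\cM$ such that every sequence of tests consistent at $\theta$ and $\theta'$ satisfies
\begin{equation}\label{eq:recip}
\limsup_{n\to\infty}\ \frac{e_n(\theta)}{R(\theta)\,\tau_n(\theta)}\cdot\frac{e_n(\theta')}{R(\theta')\,\tau_n(\theta')}\ \le\ 1+\epsilon .
\end{equation}
Consequently, if a sequence of tests is consistent with $\alpha\ge\lambda R$ at all configurations in $\cM$, where $\lambda>0$, then $\alpha\le R/\lambda$ at every configuration in $\cQ$ at which it is consistent.
\end{theorem}

\begin{remark}
Taking $\lambda=1$ shows that the test (\ref{eq:test}) has exponent exactly $R$ on $\cQ$. It also shows that no consistent test does better at a single configuration in $\cQ$ without doing worse at a Markov one. We do not claim that $R$ is the only unimprovable exponent function.
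\end{remark}

\begin{remark}\label{rem:null}
Theorems~\ref{th:collapse} and \ref{th:conv} apply unchanged to tests that may also declare that there is no outlier. To allow for this hypothesis in (\ref{eq:test}), declare it at time $n'$ if all $M$ frequencies are then within $\epsilon_n$ of each other. Under the null hypothesis with $\pi\in\cU$, Lemma~\ref{lem:conc}(b) shows that, with probability tending to one, all frequencies are this close at both times. The test then passes the first stage and decides correctly. When outliers are present, the new error is contained in the second-stage event bounded in the proof of Theorem~\ref{th:ach}, so that theorem still holds. As in \cite{lnv-fixed}, only consistency is claimed under the null hypothesis.
\end{remark}

\section{MODEL WITH DISTINCT OUTLIERS}\label{sec:dist}

Now let $\cS$ consist of the sets of size exactly $K$, where $1\le K<M/2$. In a configuration, $P_j=\pi$ for $j\notin S$, and $P_i=\mu_i\ne\pi$ for $i\in S$. The laws $\mu_i$ may or may not coincide. Accordingly, the blocks of $\Pi_S$ are $S^c$ and the singletons $\{i\}$, $i\in S$.

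\subsection{Proposed Universal Test}

We use (\ref{eq:test}) with these partitions. Thus $\Delta_S(n)$ is the diameter of the frequencies of the sequences outside $S$.

\subsection{Performance of Proposed Test}

Singletons contribute nothing to (\ref{eq:R}), which becomes $R(\theta)=\min_{S'\ne S}\rho(P_j:j\notin S')$.

\begin{theorem}\label{th:dist}
In this model, Theorems~\ref{th:collapse} and \ref{th:ach} hold as stated. The conclusions of Theorem~\ref{th:conv} hold at every configuration $\theta$ in $\cQ$ whose outlier laws are pairwise distinct.
\end{theorem}

\section{MODEL WITH ONE OUTLIER}\label{sec:one}

In this section $K=1$, and we write $\theta=(i;\mu,\pi)$. Then
\[
R(\theta)=\rho\big(\mu,\pi^{\times(M-2)}\big)
\]
does not depend on $i$. Hence Theorems~\ref{th:ach} and \ref{th:conv} hold verbatim for the maximal error probability over $i$. As $M\to\infty$ with $\mu,\pi\in\cQ$ fixed, $R$ increases to $D(\pi\|\mu)$. Indeed, $R\le D(\pi\|\mu)$ by (\ref{eq:var}), so the minimizers there satisfy $D(Q\|\pi)\to0$, and Lemma~\ref{lem:conc}(c) applies. The corresponding limit in \cite{lnv-seq} is the reverse divergence $D(\mu\|\pi)$.

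\subsection{Length of an Optimal Test}

The GL test stops sooner when the outlier is more conspicuous. To first order, a test that attains $R$ cannot do so.

\begin{theorem}\label{th:rigid}
If a sequence of tests is consistent with $\alpha\ge R$ at every configuration in $\cQ$, then $\tau_n(\theta_1)/\tau_n(\theta_2)\to1$ for any two configurations $\theta_1,\theta_2$ in $\cQ$.
\end{theorem}

Nevertheless, the rare continuation in (\ref{eq:test}) cannot be dropped.

\begin{theorem}\label{th:fixed}
There is $\kappa>0$, depending only on $M$ and $\cY$, with the following property. Suppose that $\tau_n(\theta)=O(n)$ at each configuration $\theta$ in $\cE$, as holds for tests of fixed sample size $n$. Then for every $\epsilon>0$ there is a configuration $\theta=(i;\mu,\pi)$ in $\cM$ with
\[
\rho(\mu,\pi)\ge\kappa\qquad\text{and}\qquad\liminf_{n\to\infty}e_n(\theta)/n\le\epsilon .
\]
\end{theorem}

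\begin{remark}
For known $\mu,\pi\in\cQ$, the best fixed sample size exponent of the maximal error probability is $\rho(\mu,\pi)$, as in \cite{lnv-fixed}. It is attained by maximum likelihood, by the Bhattacharyya bound. It is not exceeded, by Lemma~\ref{lem:com}(a) with $\mathbf Q=(W,W,\pi,\dots,\pi)$, where $W$ is the minimizer in (\ref{eq:var}) for the pair $\mu,\pi$. Since $R\ge\rho(\mu,\pi)$, the universal sequential test matches this benchmark already with three sequences. By Theorem~\ref{th:fixed}, no fixed sample size test secures a positive fraction of it over $\cM$, for any $M$. The same theorem shows that no test with these exponents can have mean length $O(n)$ on all of $\cE$.
\end{remark}

\subsection{Known Bound on the Order}

We now find how many sequences are needed to offset a given length of memory. For distinct $\mu,\pi\in\cM_{k_0}$ and $k\ge k_0$, let
\[
G_{k,M}\triangleq\min_{V\in\cM_k}\ \big[D(\mu\|V)+(M-2)D(\pi\|V)\big].
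\]

\begin{theorem}\label{th:order}
(a) Consider tests with error probability at most $C_\theta/T$ at every configuration $\theta$ in $\cM_k$. At $\theta=(i;\mu,\pi)$, each of them has $\E_\theta[N_T]\ge(1+o(1))\log T/G_{k,M}$, and one of them attains this bound at all configurations in $\cM_k$.

(b) We have $G_{k,M}\le(1+\log(M-1))/(k-k_0+1)$. If $\mu,\pi$ are fixed, $M\to\infty$, $k\ge k_0$ and $k/\log M\to c\in[0,\infty]$, then
\[
G_{k,M}\ \longrightarrow\
\begin{cases}
D(\mu\|\pi), & c<1/D(\mu\|\pi);\\
0, & c>1/D(\mu\|\pi).
\end{cases}
\]
\end{theorem}

Part (a) follows the known arguments for orders zero and one \cite{lnv-seq,diao-zhou,karthik}, and is included to give part (b) its operational meaning.

\begin{remark}
If $\pi\in\cM$ is known, the rate $D(\mu\|\pi)$ is available with no bound on the order of $\mu\in\cM$, by the coding method of \cite{ryabko-astola}. Let $\xi$ be a mixture of the Laplace estimators of all orders, so that $\xi(y)\ge\mu(y)n^{-O(1)}$ for $y\in\cY^n$. Name the first sequence whose ratio $\xi/\pi$ reaches $T$. The error probability is at most $(M-1)/T$ by the martingale maximal inequality, and the mean length is at most $(1+o(1))\log T/D(\mu\|\pi)$ by Lemma~\ref{lem:conc}(a). Theorem~\ref{th:order} says that recovering this rate without knowing $\pi$ takes $e^{kD(\mu\|\pi)(1+o(1))}$ sequences. Theorem~\ref{th:collapse} says that no number suffices when $k$ is unknown.
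\end{remark}

For example, take $M=3$ and the memoryless binary sources $\mu=(0.9,0.1)$ and $\pi=(0.1,0.9)$. The rates $G_{k,3}$ for $k=0,1,2$ are about $0.736$, $0.293$ and $0.167$. The test (\ref{eq:test}) has exponent $-2\log0.6\approx1.022$ at this pair.

\appendices

\section{Basic Estimates}

When finitely many sources in $\cU$ or $\cQ$ are in play, $C\ge1$ denotes a constant valid for all of them. For a nonzero $f:\cY^L\to[0,\infty)$ and $y\in\cY^n$, $n\ge L$, put
\[
|f|\triangleq\sum_wf(w),\qquad f\win{y}\triangleq\prod_{i=1}^{n-L+1}f(y_i\cdots y_{i+L-1})^{1/L}.
\]
Sorting the windows by $i$ modulo $L$ gives $L$ families of disjoint windows. Each family leaves fewer than $2L$ symbols uncovered. H\"older's inequality across the families gives
\begin{equation}\label{eq:w1}
\sum_{y\in\cY^n}f\win{y}\ \lesssim\ |f|^{n/L}.
\end{equation}
Factorizing $P(y)$ along each family and taking the geometric mean gives
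\begin{equation}\label{eq:w2}
P(y)\le C^{n/L}\,P|_L\win{y}\quad(P\in\cU),\qquad\quad
P(y)\gtrsim C^{-n/L}\,P|_L\win{y}\quad(P\in\cQ).
\end{equation}
The implied constants may depend on $L$, $f$ and $P$, but not on $n$ or $y$.

For $P\in\cQ$ and any source $Q$, it follows that $\chi(Q,P)\triangleq-\lim_n\frac1n\E_Q\log P(Y^n)$ exists and that
\begin{equation}\label{eq:chi}
\Big|\chi(Q,P)+\frac1L\E_Q\log P(Y^L)\Big|\le\frac{\log C}{L}.
\end{equation}
Thus $\chi(\cdot,P)$ is weakly continuous, and $D(Q\|P)=\chi(Q,P)-h(Q)$, where $h$ is the entropy rate. If also $Q\in\cQ$, then (\ref{eq:w2}) and the ergodic theorem give
\begin{equation}\label{eq:lln}
\frac1n\log\frac{Q(Y^n)}{P(Y^n)}\to D(Q\|P)\qquad Q\text{-almost surely}.
\end{equation}
We shall also use the Donsker--Varadhan inequality $\E_qX\le D(q\|p)+\log\E_pe^X$ on finite sets. The next lemma is standard in the theory of quasi-Bernoulli measures; see \cite{bmp}.

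\begin{lemma}\label{lem:norm}
If $g$ is a positive function on words with $g(uv)\asymp g(u)g(v)$, then there are $W\in\cQ$ and $p\in\mathbb R$ with $W(w)\asymp g(w)e^{-p|w|}$.
\end{lemma}
\begin{IEEEproof}
The sums $Z_n=\sum_{|w|=n}g(w)$ satisfy $Z_{n+m}\asymp Z_nZ_m$. By Fekete's lemma, applied in both directions, $Z_n\asymp e^{pn}$ for some $p$. Under the distribution $g/Z_n$ on $\cY^n$, a word $w$ occurs at any given admissible position with probability $\asymp g(w)e^{-p|w|}$, uniformly in the position and in $n$. Average over the positions and pass to a subsequential limit. This gives a stationary $W$ with the same bounds, and these bounds place $W$ in $\cQ$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:rho}]
We have $A_n\le1$ and $A_{n+m}\le CA_nA_m$. By Fekete's lemma the limit exists, and
\begin{equation}\label{eq:fek}
\rho=\sup_L\Big[-\frac bL\log(CA_L)\Big].
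\end{equation}
If, say, $P_1\ne P_2$, the ergodic theorem gives sets $E_n\subset\cY^n$ with $P_1(E_n)\to1$ and $P_2(E_n)\to0$. By H\"older's inequality, $A_n\le P_2(E_n)^{1/b}+P_1(E_n^c)^{1/b}\to0$. Hence $\rho>0$.

For sources in $\cQ$, apply Lemma~\ref{lem:norm} to $g=\prod_jP_j^{1/b}$, for which $p=-\rho/b$. This yields $\sum_jD(Q\|P_j)=\rho+bD(Q\|W)$ for every source $Q$, and so (\ref{eq:var}). The chain of order $k$ with marginal $W|_{k+1}$ lies in $\cM_k$. As $k\to\infty$ it converges to $W$ weakly and in entropy rate, so the infimum over $\cM$ is also $\rho$. Finally, $D(\cdot\|P_j)$ is continuous in the transition probabilities on $\cM_k$, so a small perturbation avoids any finite set.
\end{IEEEproof}

\begin{lemma}\label{lem:conc}
Let $P\in\cU$.
\begin{enumerate}
\item[(a)] For every word $w$ and $\eta>0$, there is $\lambda>0$ with $\E_P\exp\{\pm\lambda n(\gamma_n(w)-P(w))\}\lesssim e^{\lambda\eta n}$. Moreover, $P\{d(\gamma_n,P)>\eta\}$ decays exponentially in $n$ for every $\eta>0$.
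\item[(b)] $\E_P\,d(\gamma_n,P)=O(n^{-1/4})$.
\item[(c)] If $P,P'\in\cQ$ and the sources $Q_L$ satisfy $D(Q_L\|P)\to0$, then $D(Q_L\|P')\to D(P\|P')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Regard $\phi=\pm(\gamma_L(w)-P(w))$ as a function on $\cY^L$. Its sum over the windows of $y\in\cY^n$ differs from $\pm n(\gamma_n(w)-P(w))$ by at most $n|w|/L+O(L)$. For $a>0$, apply (\ref{eq:w2}) and then (\ref{eq:w1}) with $f=e^{a\phi}P|_L$. With $\lambda=a/L$, the expectation in (a) is
\[
\lesssim\ \exp\Big\{\lambda n\Big[\frac{|w|}L+\frac1a\log\big(C\,\E_Pe^{a\phi}\big)\Big]\Big\}.
\]
Choose $a$ with $\log(2C)\le a\eta/2$. Then choose $L$ so large that $|w|/L\le\eta/2$ and, by the ergodic theorem, $\E_Pe^{a\phi}\le2$ for both signs. This proves the first claim. The second follows from Chernoff's bound, since finitely many words determine $d$ up to any given accuracy.

(b) We use a doubling argument of the kind familiar for mixing sequences \cite{ibragimov}. Extend the process to all integer times, and let
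\[
X_n=\sum_{i=1}^n\big(\mathbf 1\{Y_i\cdots Y_{i+|w|-1}=w\}-P(w)\big),\qquad\sigma_n=\|X_n\|_2 .
\]
Then $X_n$ depends on the future $(Y_i)_{i\ge1}$. Let $X_n^-$ be $X_n$ shifted back by $n+|w|-1$ steps, so that it depends on the past $(Y_i)_{i\le0}$. We claim that there is $H<\infty$, independent of $n$ and $w$, such that
\begin{equation}\label{eq:corr}
\sigma_n>H\quad\Longrightarrow\quad\E[X_n^-X_n]\le\sigma_n^2/4 .
\end{equation}

Suppose not. Then along some sequence of pairs $(n,w)$ we have $\sigma_n\to\infty$, while the unit vectors $u=X_n/\sigma_n$ and $v=X_n^-/\sigma_n$ satisfy $\E[uv]>1/4$. One shift changes $u$ by at most $1/\sigma_n$. Every weak $L^2$ limit point of the $u$'s is therefore shift invariant with mean zero, and so vanishes by ergodicity. Thus $u\to0$ weakly. Since $P\in\cU$, the joint law of past and future has a density $\beta\le C$ with respect to the product of their laws $P^-$ and $P^+$. The function $x\mapsto\int\beta(x,y)u(y)\,dP^+(y)$ is bounded by $C$ and tends to zero pointwise, hence in $L^2(P^-)$. The Cauchy--Schwarz inequality gives $\E[uv]\to0$, a contradiction.

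The sum $X_n^-+X_n$ differs from a shift of $X_{2n}$ by at most $|w|$. Hence (\ref{eq:corr}) gives $\sigma_{2n}\le\sqrt{5/2}\,\sigma_n+2H+|w|$. Now $\sigma_1\le1$, $\sqrt{5/2}<2^{3/4}$, and $\sigma_n$ is subadditive in $n$. Iterating and expanding $n$ in binary, we obtain $\sigma_n\le H'|w|n^{3/4}$ with $H'$ independent of $n$ and $w$. Since $n(\gamma_n(w)-P(w))$ is within $|w|$ of $X_n$,
\[
\E_P\,d(\gamma_n,P)\le\sum_{k\ge1}2^{-k}k\,(H'n^{-1/4}+n^{-1})=O(n^{-1/4}).
\]

(c) Part (a) and the Donsker--Varadhan inequality give, as $n\to\infty$, the bound $|Q_L(w)-P(w)|\le\eta+D(Q_L\|P)/\lambda$. Hence $Q_L\to P$ weakly. The claim follows from $D(Q_L\|P')=D(Q_L\|P)+\chi(Q_L,P')-\chi(Q_L,P)$ and the weak continuity of $\chi$.
\end{IEEEproof}

For $M$-tuples $\mathbf Q,\mathbf P$ of independent sources in $\cQ$, and in particular for configurations, write $D(\mathbf Q\|\mathbf P)=\sum_jD(Q_j\|P_j)$. The following is the usual change of measure of sequential analysis, in the spirit of \cite{wald}.

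\begin{lemma}\label{lem:com}
(a) For such $\mathbf Q,\mathbf P$ and $\eta,q>0$, there is $c<\infty$ with the following property. Every event $E$ that is determined by the first $t$ observations and has $\mathbf Q(E)\ge q$ satisfies $-\log\mathbf P(E)\le(D(\mathbf Q\|\mathbf P)+\eta)t+c$.

(b) Let $\theta,\theta'$ be configurations in $\cQ$ with different outlier sets. Every sequence of tests consistent at both satisfies
\begin{equation}\label{eq:com}
\limsup_{n\to\infty}\frac{e_n(\theta)}{\tau_n(\theta')}\le D(\theta'\|\theta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
(a) Write $D=D(\mathbf Q\|\mathbf P)$. By (\ref{eq:lln}), there is $t_0$ such that for $t\ge t_0$ the log-likelihood ratio exceeds $(D+\eta)t$ with $\mathbf Q$-probability at most $q/2$. Hence $\mathbf P(E)\ge\frac q2e^{-(D+\eta)\max(t,t_0)}$.

(b) By consistency at $\theta'$ and full support, $e_n(\theta)$ is finite for large $n$, so we may ignore those $n$ with $\tau_n(\theta')=\infty$. Let $S'$ be the outlier set of $\theta'$, and let $t=\lfloor(1+\eta)\tau_n(\theta')\rfloor$. By Markov's inequality, $E=\{N_n\le t,\ \delta_n=S'\}$ has $\theta'$-probability at least $\eta/(1+\eta)-o(1)$. Under $\theta$ it is an error. By (a), $e_n(\theta)\le(1+\eta)(D(\theta'\|\theta)+\eta)\tau_n(\theta')+c$ for large $n$. Since $e_n(\theta)\to\infty$, also $\tau_n(\theta')\to\infty$. Divide by $\tau_n(\theta')$ and let $\eta\downarrow0$.
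\end{IEEEproof}

\section{Markov Chains That Imitate Other Sources}

\begin{lemma}\label{lem:imit}
Let a \emph{base} $W_0\in\cQ$ and \emph{modes} $W_1,\dots,W_r\in\cQ$ with \emph{prices} $c_1,\dots,c_r>0$ be given, where $r\ge0$. Put $c_0=0$. There are sources $V^{(L)}\in\cM$, denoted by $P^{(L)}$ when $r=0$ and $W_0=P$, such that as $L\to\infty$:
\begin{enumerate}
\item[(a)] $D(V^{(L)}\|P)\to D(W_0\|P)$ for every $P\in\cQ$;
\item[(b)] $\limsup D(W_i\|V^{(L)})\le c_i$ for $0\le i\le r$;
\item[(c)] for every $P\in\cQ$ and integer $b\ge1$, and with $P'$ standing for either $P$ or $P^{(L)}$,
\[
\liminf\ \rho\big(P',(V^{(L)})^{\times b}\big)\ \ge\ \min_{0\le i\le r}\big\{\rho(P,W_i^{\times b})+bc_i\big\}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $L\ge2$ let
\[
f=\sum_{i=0}^re^{-c_iL}\,W_i|_L,\qquad\text{so that}\qquad1\le|f|\le r+1 .
\]
Consider the matrix indexed by $\cY^{L-1}$ whose entry from the prefix $u$ to the suffix $v$ of a word $w\in\cY^L$ is $f(w)^{1/L}$, all other entries being zero. It is irreducible. Let $\Lambda$ be its Perron eigenvalue and $x$ a positive right eigenvector. Let $V=V^{(L)}\in\cM_{L-1}$ have the transition probabilities $f(w)^{1/L}x(v)/(\Lambda x(u))$. For fixed $L$,
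\begin{equation}\label{eq:V}
V(y)\asymp\Lambda^{-n}f\win{y},\qquad y\in\cY^n .
\end{equation}
By (\ref{eq:w2}) and $W_i|_L\le e^{c_iL}f$,
\begin{equation}\label{eq:Wi}
W_i(y)\le C^{n/L}e^{c_in}f\win{y} .
\end{equation}
Sum (\ref{eq:V}) over $y$. Using (\ref{eq:w1}) for the upper bound and (\ref{eq:Wi}) with $i=0$ for the lower bound, we get
\begin{equation}\label{eq:Lam}
C^{-1}\le\Lambda^L\le r+1 .
\end{equation}

\emph{Proof of (b).} Relations (\ref{eq:V})--(\ref{eq:Lam}) give $D(W_i\|V)\le c_i+L^{-1}\log(C(r+1))$.

\emph{Proof of (c).} By (\ref{eq:V}) and (\ref{eq:Lam}), $V(y)\lesssim C^{n/L}f\win{y}$. In the same way, or by (\ref{eq:w2}), $P'(y)\lesssim C^{n/L}P|_L\win{y}$. Put $s=b/(b+1)$ and apply (\ref{eq:w1}) to $(P|_L)^{1-s}f^s$. Since $f^s\le\sum_ie^{-sc_iL}(W_i|_L)^s$,
\[
\rho(P',V^{\times b})\ \ge\ -\frac{b+1}L\log\Big(C\sum_{i=0}^re^{-sc_iL}\sum_{w\in\cY^L}P(w)^{1-s}W_i(w)^s\Big).
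\]
The right side converges to the stated minimum.

\emph{Proof of (a).} By Lemma~\ref{lem:conc}(c), it suffices to show that $D(V\|W_0)\to0$. From (\ref{eq:V}), $Lh(V)=L\log\Lambda-\E_V\log f$. Put $\psi=\log(f/W_0|_L)\ge0$. Then (\ref{eq:chi}) and (\ref{eq:Lam}) give
\begin{equation}\label{eq:psi}
L\,D(V\|W_0)\le\E_V\psi+2\log C .
\end{equation}
If $r=0$ then $\psi=0$ and we are done, so let $r\ge1$. The entropy of $V|_L$ is at least $Lh(V)$. Hence the distribution $\bar f=f/|f|$ satisfies
\[
D(V|_L\,\|\,\bar f)\le\log|f|-L\log\Lambda\le\log(C(r+1)).
\]
Word probabilities under $W_0\in\cQ$ decay at most exponentially, so $\psi\le\beta L$ for a constant $\beta$ independent of $L$. Let $c=\min_{i\ge1}c_i$. On $\{\psi>\log2\}$ we have $f\le2(f-W_0|_L)$, so this set has $\bar f$-probability at most $2re^{-cL}$. With $\lambda=\min(1,c/\beta)$, it follows that $\E_{\bar f}e^{\lambda\psi}\le2+2r$. The Donsker--Varadhan inequality now gives
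\[
\lambda\,\E_V\psi\le\log(C(r+1))+\log(2+2r).
\]
Together with (\ref{eq:psi}), this proves $D(V\|W_0)=O(1/L)$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th:collapse}--\ref{th:dist}}

The proofs in this appendix cover both models, and so also establish Theorem~\ref{th:dist}. We use the following fact:
\begin{equation}\label{eq:id}
\text{if $S,S'\in\cS$ differ, then some block of $\Pi_{S'}$ meets both $S$ and $S^c$.}
\end{equation}
If $S\not\subset S'$, the block $S'^c$ does so, because $2K<M$. Otherwise $S\subsetneq S'$, which occurs only with identical outliers, and then the block $S'$ does so.

\subsection{Proof of Theorem~\ref{th:collapse}}

Fix $\theta$ in $\cM$ with outlier set $S$, and fix $S'\ne S$ and $\eta>0$. Apply Lemma~\ref{lem:imit} twice, with two different bases in $\cM_0$, each time taking all the laws of $\theta$ as modes at price $\eta$. For large $L$, the resulting chains $U$ and $V$ differ, by part (a) of the lemma. Let $\theta'$ have outlier set $S'$, all outlier laws equal to $U$, and typical law $V$. By part (b), $D(\theta\|\theta')\le2M\eta$ for large $L$. Since $e_T(\theta')\ge\log T-\log C_{\theta'}$, inequality (\ref{eq:com}) with the roles exchanged gives $\limsup_T\log T/\E_\theta[N_T]\le2M\eta$. Let $\eta\downarrow0$. \hfill$\blacksquare$

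\subsection{Proof of Theorem~\ref{th:ach}}

Let $\theta$ have outlier set $S$, and let $\eta_0>0$ be one fifth of the least distance $d$ between two different laws of $\theta$. Let $F_t$ be the event that $d(\gamma_t^{(j)},P_j)\le\eta_0$ for all $j$. By (\ref{eq:id}), on $F_t$ we have $\Delta_S(t)\le2\eta_0$ and $\Delta_{S'}(t)\ge3\eta_0$ for all $S'\ne S$. For large $n$, the test is therefore correct on $F_n\cap F_{n'}$. The ergodic theorem gives consistency in $\cE$.

Now let $\theta$ be in $\cU$. For large $n$, the test stops at time $n$ unless $d(\gamma_n^{(j)},P_j)>\epsilon_n/2$ for some $j$. By Lemma~\ref{lem:conc}(b), this has probability $O(n^{-1/4}\log n)$. Hence $\tau_n(\theta)=n+O(n^{3/4}\log^2n)$.

An error at the second stage requires $F_{n'}^c$, which has probability $e^{-\Omega(n\log n)}$ by Lemma~\ref{lem:conc}(a). An error at the first stage requires $\Delta_{S'}(n)\le\epsilon_n$ for some $S'\ne S$. This event is the intersection, over $B\in\Pi_{S'}$, of the independent events $E_B$ that the frequencies in $B$ have diameter at most $\epsilon_n$.

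Fix a block $B$ of size $b$, an integer $L$ and $\eta>0$. Put $f_j=P_j|_L+\eta$ and $g=\prod_{j\in B}f_j^{1/b}$. We have $\log f_j\win{y}=\frac nL\sum_{w\in\cY^L}\gamma_n(w)\log f_j(w)$. On $E_B$, the frequencies of any word of length $L$ in the strings $y^{(i)}$, $i\in B$, differ by at most $(2|\cY|)^L\epsilon_n$. Therefore, uniformly on $E_B$,
\[
\prod_{j\in B}f_j\win{y^{(j)}}\ \le\ e^{o(n)}\prod_{j\in B}\prod_{i\in B}f_j\win{y^{(i)}}^{1/b}\ =\ e^{o(n)}\prod_{i\in B}g\win{y^{(i)}} .
\]
By (\ref{eq:w2}) and (\ref{eq:w1}), $\Prob_\theta(E_B)\le e^{o(n)}(C|g|)^{bn/L}$. As $\eta\downarrow0$ we have $|g|\to A_L$, so (\ref{eq:fek}) gives
\[
\liminf_{n\to\infty}-\frac1n\log\Prob_\theta(E_B)\ge\rho(P_j:j\in B).
\]
Multiplying over the blocks and summing over $S'$ gives $\alpha(\theta)\ge R(\theta)$. Finally, $R(\theta)>0$ by (\ref{eq:id}) and Proposition~\ref{prop:rho}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:conv}}

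Multiplying (\ref{eq:com}) by the same inequality with the roles exchanged bounds the left side of (\ref{eq:recip}) by
\begin{equation}\label{eq:cycle}
\frac{D(\theta'\|\theta)}{R(\theta)}\cdot\frac{D(\theta\|\theta')}{R(\theta')} .
\end{equation}
We construct $\theta'$ so that neither factor is much larger than one. Note that, by (\ref{eq:var}), $\rho$ does not decrease when its list of arguments is extended.

\emph{Step 1: choice of the rival hypothesis.} We claim that there are a minimizer $S'$ in (\ref{eq:R}), a block $B\in\Pi_{S'}$ and a law $P_*$ with the following properties.
\begin{enumerate}
\item[(i)] The laws of $\theta$ are constant on every other block of $\Pi_{S'}$, so that $R(\theta)=\rho(P_j:j\in B)$.
\item[(ii)] $P_*$ is the only law of $\theta$ that occurs both inside and outside $B$. Let $b_*\ge1$ be its multiplicity in $B$.
\item[(iii)] For every $S''\in\cS\setminus\{S'\}$, some block of $\Pi_{S''}$ contains an index $j\notin B$ together with at least one index of $B$, and with at least $b_*$ indices of $B$ if $P_j=P_*$.
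\end{enumerate}

Consider identical outliers first. For real $a,b\ge0$, let $\varphi(a,b)=\inf_Q[aD(Q\|\mu)+bD(Q\|\pi)]$. This function is concave and nondecreasing, and it vanishes when $ab=0$. With $s=|S|$, $a=|S\cap S'|$ and $b=|S'\setminus S|$, the sum in (\ref{eq:R}) equals $\varphi(a,b)+\varphi(s-a,M-s-b)$. There are three cases.
\begin{itemize}
\item If $a=s$, then $s<K$ and the sum is at least $\varphi(s,1)$. This value is attained by adding one index to $S$.
\item If $1\le a<s$, the sum is at least $\varphi(1,b)+\varphi(1,M-s-b)$, which by concavity is at least $\varphi(1,M-s)$. This value is attained by deleting one index from $S$.
\item If $a=0$, the sum is at least $\varphi(s,M-s-K)$. For $s<K$ this is at least $\varphi(s,1)$, which is attained by adding one index. For $s=K$ it is attained by a set of size $K$ disjoint from $S$.
\end{itemize}
So some minimizer $S'$ arises by adding an index, by deleting an index, or by taking a disjoint set with $|S'|=|S|=K$. We take $(B,P_*,b_*)$ to be $(S',\pi,1)$, $(S'^c,\mu,1)$ or $(S'^c,\pi,M-2K)$, respectively. Properties (i) and (ii) are immediate. In the first two cases, (iii) follows from (\ref{eq:id}) applied to $S'$ and $S''$. In the third case, $S''^c$ contains an index of $S'$ and at least $M-2K$ indices of $B$.

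For pairwise distinct outliers, let $S'$ be any minimizer. Take $B=S'^c$, $P_*=\pi$ and $b_*=M-K-|S'\setminus S|$. Property (i) is immediate, and (ii) holds because the $\mu_i$ are pairwise distinct. The block $S''^c$ consists of the nonempty set $S'\setminus S''$ and of $M-K-|S'\setminus S''|\ge1$ indices of $B$. If some $j\in S'\setminus S''$ has $P_j\ne\pi$, then (iii) holds with that $j$. Otherwise $S'\setminus S''\subset S'\setminus S$, and the block contains at least $b_*$ indices of $B$. This proves the claim.

\emph{Step 2: choice of the rival laws.} Fix $\eta>0$. By Proposition~\ref{prop:rho}, there is $W_0\in\cM$, different from every $P_j$, with
\[
\sum_{j\in B}D(W_0\|P_j)\le(1+\eta)R(\theta).
\]
Let $\kappa>0$ be the least value of $\rho(P,P')$ over different members $P,P'$ of $\{W_0,P_1,\dots,P_M\}$, and let $c=\kappa/M$. Apply Lemma~\ref{lem:imit} with base $W_0$, taking as modes the distinct laws that occur in $B$. Give $P_*$ the price $c$ and every other mode the price $\eta c/M$.

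Let $\theta'_L$ have outlier set $S'$, law $V^{(L)}$ at every index in $B$, and law $P_j^{(L)}$ at every index $j\notin B$. These laws are constant on the blocks of $\Pi_{S'}$, by (i). For large $L$, Lemma~\ref{lem:imit}(c) gives $\rho(P_j^{(L)},V^{(L)})>0$, so the outlier laws differ from the typical law. Thus $\theta'_L$ is a configuration in $\cM$.

\emph{Step 3: both factors are nearly tight.} Parts (a) and (b) of Lemma~\ref{lem:imit} give
\begin{equation}\label{eq:two}
\lim_LD(\theta'_L\|\theta)\le(1+\eta)R(\theta),\qquad
\limsup_LD(\theta\|\theta'_L)\le b_*c+\eta c\le(1+\eta)b_*c .
\end{equation}
We next show that
\begin{equation}\label{eq:three}
\liminf_LR(\theta'_L)\ge b_*c .
\end{equation}
Given $S''\ne S'$, take the block and the index $j$ from (iii). Suppose that $P_j\ne P_*$. By (ii), $P_j$ is not a mode, and it is not the base. The block contributes at least $\rho(P_j^{(L)},V^{(L)})$, whose lower limit is at least $\kappa\ge b_*c$ by Lemma~\ref{lem:imit}(c). Suppose instead that $P_j=P_*$. The block then contributes at least $\rho(P_*^{(L)},(V^{(L)})^{\times b_*})$. In the minimum of Lemma~\ref{lem:imit}(c), the mode $P_*$ gives $b_*c$, and every other term is at least $\kappa$. This proves (\ref{eq:three}).

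By (\ref{eq:two}) and (\ref{eq:three}), the upper limit of (\ref{eq:cycle}) along $\theta'_L$ is at most $(1+\eta)^2$. Taking $\eta$ small and then $L$ large proves (\ref{eq:recip}). If $\alpha(\theta')\ge\lambda R(\theta')$, then (\ref{eq:recip}) gives $\alpha(\theta)\le(1+\epsilon)R(\theta)/\lambda$, and the last assertion follows. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{th:rigid}--\ref{th:order}}

\subsection{Proof of Theorem~\ref{th:rigid}}

Write $\theta\preceq\theta'$ if $\limsup_n\tau_n(\theta)/\tau_n(\theta')\le1$. This relation is transitive, and it suffices to show that it always holds. For configurations with different outlier indices, (\ref{eq:com}) and $\alpha\ge R$ give
\begin{equation}\label{eq:edge}
\limsup_{n\to\infty}\frac{\tau_n(\theta)}{\tau_n(\theta')}\le\frac{D(\theta'\|\theta)}{R(\theta)} .
\end{equation}

First let $\theta_1=(i_1;\mu_1,\pi)$ and $\theta_2=(i_2;\mu_2,\pi)$ have the same typical law. Pick $j\notin\{i_1,i_2\}$. Carry out Step 2 above for $\theta_1$ with $S'=\{j\}$, $P_*=\pi$ and $b_*=M-2$. Include $\mu_2$ both in the definition of $\kappa$ and as a further mode of price $\eta c/M$. Then (\ref{eq:two}) and (\ref{eq:three}) still hold, and the second bound in (\ref{eq:two}) holds for $\theta_2$ as well. Applying (\ref{eq:edge}) to $(\theta_1,\theta'_L)$ and to $(\theta'_L,\theta_2)$, and letting $L\to\infty$, gives $\limsup_n\tau_n(\theta_1)/\tau_n(\theta_2)\le(1+\eta)^2$. Hence $\theta_1\preceq\theta_2$.

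Next let $\pi\ne\pi'$ be in $\cQ$. Lemma~\ref{lem:norm}, applied to $g=(\pi')^{M-1}/\pi^{M-2}$, gives $\mu\in\cQ$ and $p$ with
\[
\mu(w)\pi(w)^{M-2}\asymp\pi'(w)^{M-1}e^{-p|w|} .
\]
It follows that
\[
\rho(\mu,\pi^{\times(M-2)})=p=D(\pi'\|\mu)+(M-2)D(\pi'\|\pi).
\]
Since $D(\pi'\|\pi)\ge\rho(\pi',\pi)>0$, we have $p>0$ and $\mu\ne\pi$. For $\theta=(1;\mu,\pi)$ and $\theta'=(2;\pi,\pi')$, the last display reads $R(\theta)=D(\theta'\|\theta)$. So $\theta\preceq\theta'$ by (\ref{eq:edge}). By the first part and transitivity, the relation holds from every configuration with typical law $\pi$ to every configuration with typical law $\pi'$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:fixed}}

Fix a letter $y_0$ and sources $p_1,\dots,p_M\in\cM_0$ with $p_1(y_0)<\dots<p_M(y_0)$. Let $\mathbf p=(p_1,\dots,p_M)$, which is not a configuration, and let $\kappa=\frac12\min_{i\ne l}\rho(p_i,p_l)$. We first show that
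\begin{equation}\label{eq:early}
\text{for some $A<\infty$,}\quad\mathbf p\{N_n\le An\}\ge3/4\quad\text{for infinitely many $n$.}
\end{equation}

Otherwise there are $n_1<n_2<\cdots$ with $\mathbf p\{N_{n_j}>t_j\}>1/4$, where $t_j=2^{jM}n_j$. Divide the time axis by a stationary renewal process whose intervals have length $2t_j$ with probability proportional to $2^{-j}/t_j$. For each interval, draw $l$ uniformly from $\{2,\dots,M\}$, independently, and fill the interval with symbols from $p_l$. The resulting source $\pi$ is a function of a stationary irreducible countable-state Markov chain, so it is ergodic. It differs from $p_1$ because $\pi(y_0)>p_1(y_0)$.

For each $l\ge2$, time $1$ falls in the first half of an interval of length $2t_j$ and label $l$ with probability $q_j=2^{-j-1}/(M-1)$. Hence $\pi|_{t_j}\ge q_j\,p_l|_{t_j}$. At $\theta=(1;p_1,\pi)$ we obtain
\[
\tau_{n_j}(\theta)\ \ge\ \frac{t_jq_j^{M-1}}4\ =\ \frac{2^jn_j}{4(2M-2)^{M-1}} .
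\]
This contradicts $\tau_n(\theta)=O(n)$ and proves (\ref{eq:early}).

By (\ref{eq:early}), for some $i\in\{1,2\}$ the event $\{N_n\le An,\ \delta_n\ne\{i\}\}$ has $\mathbf p$-probability at least $3/8$ for infinitely many $n$. Apply Lemma~\ref{lem:imit} with base $p_3$ and modes $p_l$, $l\ne i$, at price $\eta$. For large $L$ we have $\rho(p_i,V^{(L)})\ge\kappa$, and the configuration $\theta=(i;p_i,V^{(L)})$ satisfies $D(\mathbf p\|\theta)\le M\eta$. Lemma~\ref{lem:com}(a) gives $\liminf_ne_n(\theta)/n\le(M+1)\eta A$. Choose $\eta$ small. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:order}}

Let $Q=(\mu+(M-2)\pi)/(M-1)$ be the mixture of the two process laws, and put
\[
J_k=D(\mu|_k\,\|\,Q|_k)+(M-2)D(\pi|_k\,\|\,Q|_k),\qquad J_0=0 .
\]
Minimizing separately for each context of length $k$ shows that the chain $V$ attaining $G_{k,M}$ has the transition probabilities $Q(uy)/Q(u)$, $u\in\cY^k$. These are strict mixtures of those of $\mu$ and $\pi$, so $V\ne\pi$ and $G_{k,M}>0$. By the chain rule,
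\begin{equation}\label{eq:incr}
G_{k,M}=J_{k+1}-J_k,\qquad k\ge k_0 .
\end{equation}

(a) For $j\ne i$, the configuration $\theta'=(j;\pi,V)$ is in $\cM_k$ and has $D(\theta\|\theta')=G_{k,M}$. The lower bound follows from (\ref{eq:com}) with the roles exchanged.

For the upper bound, let $\hat\ell_n(I)$ be the likelihood of the first $n$ symbols of the sequences indexed by $I$, conditioned on their first $k$ symbols and maximized over one common kernel of order $k$. Put
\[
Z_j(n)=\sum_{l\ne j}\log\hat\ell_n(\{l\})-\log\hat\ell_n(\{l:l\ne j\}).
\]
Stop at the first $n>k$ at which $Z_j(n)>\log T+(M|\cY|^{k+1}+2)\log(n+1)$ for at least $M-1$ indices $j$. Name the remaining index, or any index if none remains.

A wrong decision requires $Z_i$ to cross the threshold. Now $e^{Z_i(n)}$ is at most the product over $l\ne i$ of the ratios of $\hat\ell_n(\{l\})$ to the corresponding conditional likelihood under $\pi$. Each ratio has mean at most $(n+1)^{|\cY|^{k+1}}$, which bounds the number of tables of transition counts. By independence and Markov's inequality, a wrong decision has probability at most $\sum_{n\ge1}T^{-1}(n+1)^{-2}\le1/T$.

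For $j\ne i$, the quantity $Z_j(n)/(n-k)$ is a continuous function of the empirical distributions of $(k+1)$-blocks, and equals $G_{k,M}$ at their limits. Fix $\eta>0$. By Lemma~\ref{lem:conc}(a), there are $c_1,c_2>0$ such that, for all large $T$ and all $n\ge(1+\eta)\log T/G_{k,M}$, we have $\Prob_\theta\{N_T>n\}\le c_1e^{-c_2n}$. Summing over $n$ proves (a).

(b) The mixture $Q|_k$ minimizes the weighted sum defining $J_k$, and $J_k/(M-1)$ is the mutual information between $Y^k$ and a binary label with weights $1/(M-1)$ and $(M-2)/(M-1)$. Hence
\begin{equation}\label{eq:Jup}
J_k\le\min\big\{D(\mu|_k\,\|\,\pi|_k),\ 1+\log(M-1)\big\}.
\end{equation}
By its definition, $G_{k,M}$ is nonincreasing in $k$ and at most $D\triangleq D(\mu\|\pi)$. Summing (\ref{eq:incr}) from $k_0$ to $k$ gives the first claim.

With $\ell_k=\log(\mu(Y^k)/\pi(Y^k))$, we have $Q(Y^k)/\mu(Y^k)\le2\max\{1/(M-1),e^{-\ell_k}\}$. Therefore
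\begin{equation}\label{eq:Jlow}
J_k\ge\E_\mu\min\{\ell_k,\log(M-1)\}-\log2 .
\end{equation}
Since $\ell_k/k$ is bounded and tends to $D$ under $\mu$, the bounds (\ref{eq:Jup}) and (\ref{eq:Jlow}) give, for every $x>0$,
\[
\frac{J_{\lfloor x\log M\rfloor}}{\log M}\to\min(xD,1)\qquad\text{as }M\to\infty .
\]
For $0<x<x'$, the average of the increments (\ref{eq:incr}) between $\lfloor x\log M\rfloor$ and $\lfloor x'\log M\rfloor$ thus tends to $D$ if $x'<1/D$, and to $0$ if $x>1/D$. If $c<1/D$, choose $c<x<x'<1/D$. By monotonicity, $G_{k,M}$ is eventually at least this average, so it tends to $D$. If $c>1/D$, choose $1/D<x<x'<c$. Then $G_{k,M}$ is eventually at most this average, so it tends to $0$. \hfill$\blacksquare$

\end{document}
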